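\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\DA}{\textit{Do-All}}
\newcommand{\Exch}{\textsc{Exchange}}
\newcommand{\Alg}{\textsc{Ask-and-Work}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Doing-it-All in Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \DA\ problem, $p$ synchronous crash-prone processors have to perform $t$ independent tasks.
Its \emph{work} (processor steps) and \emph{effort} (work plus messages) have been studied extensively in complete networks.
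We study them when messages travel only along the edges of an arbitrary graph~$G$.
Messages may have any size, a processor is charged until it halts or crashes, and algorithms must be correct whenever some processor survives.
We define a parameter $\Phi(G,f,t)$ through the growth of balls in $G$ with at most $f$ nodes removed.
For every $G$, $f$ and $t$, the optimal work against $f$ adaptive crashes lies between $\Phi(G,f,t)$ and $\cO(\Phi(G,f,t)\log^6 p)$.
The upper bound is attained by a deterministic nonconstructive algorithm that does not know~$f$.
For $t\ge p$, the effort of this algorithm is $\cO(\Phi(G,2f,t)\log^6 p)$.
If the number of crashes is unrestricted and $t\ge p\log^5 p$, then the optimal effort on every network is $\Theta(\alpha(G)\,t)$, where $\alpha(G)$ is the independence number.
With polynomially fewer tasks, work and communication can conflict.
For any fixed $\varepsilon>0$ and $p^{\varepsilon}\le t\le p^{1-\varepsilon}$, there are networks on which, under unrestricted crashes, work $\cO(p\log^5p)$ is attainable but every algorithm has effort $p^{1+\Omega(1)}$.
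\end{abstract}

\section{Introduction}

A group of processors can share a workload only if its members learn what the others have done.
The \DA\ problem of Dwork, Halpern and Waarts~\cite{DHW} asks what this costs when processors crash.
There are $p$ synchronous processors and $t$ independent idempotent tasks, and all tasks must be performed provided that one processor survives.
The \emph{work}~$\cW$ of an algorithm counts processor steps, idle ones included.
Its \emph{communication}~$\cM$ counts point-to-point messages, and its \emph{effort} is $\cW+\cM$.

Chlebus, G\c{a}sieniec, Kowalski and Schwarzmann~\cite{CGKS} controlled work and communication together by restricting most messages to an expander embedded in a complete network.
Two general questions motivate their paper.
How does the topology used for communication affect the cost of cooperation under crashes?
When does one have to trade work for communication?

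We address both questions for arbitrary networks.
The network is a given graph $G$, which need not contain an expander and may be disconnected by crashes.
We determine the optimal work on every network up to a polylogarithmic factor.
We also show that, when crashes are unrestricted, the existence of a polynomial trade-off depends on whether there are fewer tasks than processors.

One parameter governs the answers.
In $r$ rounds, a processor $v$ of a network $H$ can hear only from the ball $B_H(v,r)$ of radius $r$ around~$v$.
This ball performs at most $r\,|B_H(v,r)|$ tasks in that time.
We therefore define
\begin{equation}\label{eq:phi}
\rho_H(v)=\min\{r\in\{1,2,\ldots\} : r\,|B_H(v,r)|\ge t\},
\qquad
\Phi(G,f,t)=\max_{|F|\le f}\ \sum_{v\notin F}\rho_{G-F}(v)\ .
\end{equation}
The definition refers only to induced subgraphs of $G$, and not to the timing of crashes.
For a complete network, $\Phi=\Theta(t+p)$.
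For a cycle with $t=p$ and $f\le p/2$, it is $\Theta(p^{3/2}+fp)$.
We write $c(G,f)$ for the largest number of connected components of $G-F$ over $|F|\le f$, and $\alpha(G)$ for the independence number of~$G$.

All results concern the model of Section~\ref{sec:model}.
In particular, messages may have any size, a processor is charged until it halts or crashes, and algorithms must be correct for up to $p-1$ crashes even when their cost is measured for at most $f$ crashes.
The adversary that may crash $p-1$ processors is called \emph{unbounded}.

\paragraph{Our results.}
We give a deterministic algorithm, called \Alg, that does not know~$f$.
It is nonconstructive, like the two most efficient algorithms of~\cite{CGKS}: its code contains subgraphs of $G$ and permutations of tasks that we show to exist by the probabilistic method.

\begin{itemize}
\item[\sf I.]
For every $G$, $f$ and $t$, every algorithm needs work $\Phi(G,f,t)$ against $f$ crashes, and \Alg\ has work $\cO(\Phi(G,f,t)\log^6p)$ (Section~\ref{sec:work}).
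\end{itemize}

A similar statement holds for each processor in each execution.
If $F$ is the set of processors that crash, then each $v\notin F$ halts within $\cO(\rho_{G-F}(v)\log^5p)$ rounds.
No algorithm lets $v$ halt before round $\rho_{G-F}(v)$ when $F$ crashes at the start.

\begin{itemize}
\item[\sf II.]
For every $G$, $f$ and $t\ge p$, the effort of \Alg\ is $\cO(\Phi(G,2f,t)\log^6p)$.
Against the unbounded adversary and for $t\ge p\log^5p$, the optimal effort on every network is $\Theta(\alpha(G)\,t)$, with absolute constants (Section~\ref{sec:effort}).
\end{itemize}

So for $t\ge p$, work and messages together exceed by only a polylogarithmic factor the work that any algorithm needs against $2f$ crashes when messages are free.
One may replace $2f$ by $\lceil(1+\varepsilon)f\rceil$ for any constant $\varepsilon>0$.
For the unbounded adversary this slack disappears, since $\Phi$ does not grow beyond $f=p-1$.

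\begin{itemize}
\item[\sf III.]
For every $0<\varepsilon\le 1/2$ there are $\delta>0$ and, for all large $p$, a network with the following property.
Against the unbounded adversary and for $p^\varepsilon\le t\le p^{1-\varepsilon}$, work $\cO(p\log^5p)$ is attainable, but every algorithm has effort at least $p^{1+\delta}$ (Section~\ref{sec:tradeoff}).
\end{itemize}

Since \DA\ can be solved without messages, this is a polynomial trade-off between work and communication.
It shows that the condition $t\ge p$ in II cannot be relaxed to $t\ge p^{1-\varepsilon}$.

The main technical ingredient is a communication procedure that does not refer to tasks.

\begin{itemize}
\item[\sf IV.]
On every network, a deterministic nonconstructive procedure \Exch\ lets each surviving processor obtain a value from each surviving neighbor in $\cO(\log^4p)$ rounds.
Consecutive invocations send $\cO(\log^4p)$ messages per participant per invocation, plus $\cO(p\,c(G,2f)\log^3p)$ messages in the whole execution, when at most $f$ processors crash (Section~\ref{sec:graphs}).
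\end{itemize}

If $G$ is $(2f+1)$-connected, an invocation thus costs $\cO(p\log^4p)$ messages, however dense $G$ is.
By comparison, a fixed overlay that stays connected after any $f$ crashes needs $\Omega(fp)$ edges.

The processors can also draw the combinatorial objects in the code privately at random, knowing only $p$, $t$ and the names of their neighbors.
The resulting algorithm is always correct.
With probability at least $1-1/p$, it obeys all the upper bounds above in all executions, even if the adversary sees the random choices in advance.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Paper & Network & Bound & Remarks\\
\hline\hline
\cite{DMY} & complete & effort $\cO(t+p^2)$ & constructive\\
\cite{CGKS} & complete & work $\cO(t+p\log^2p)$ & known $f$\\
\cite{CGKS} & complete & effort $\cO(t+p^{1.77})$ & \\
\cite{GKS} & complete & effort $\cO(t+p^{1+\varepsilon})$ & \\
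\hline
This paper & every $G$ & work between $\Phi$ and $\cO(\Phi\log^6p)$ & $\Phi=\Phi(G,f,t)$, every $f$\\
This paper & every $G$ & effort $\cO(\Phi(G,2f,t)\log^6p)$ & $t\ge p$, every $f$\\
This paper & every $G$ & effort $\Theta(\alpha(G)\,t)$ & $t\ge p\log^5p$\\
This paper & some $G$ & work $\cO(p\log^5p)$, effort $\ge p^{1+\delta}$ & $p^\varepsilon\le t\le p^{1-\varepsilon}$\\
\hline
\end{tabular}
\caption{Deterministic bounds for \DA. The adversary is unbounded unless $f$ is mentioned, and algorithms are nonconstructive unless stated otherwise.}
\label{tab:summary}
\end{table}

\paragraph{Previous and related work.}
Table~\ref{tab:summary} lists the closest bounds.
Counting idle steps as work goes back to Kanellakis and Shvartsman~\cite{KS92}, and De~Prisco, Mayer and Yung~\cite{DMY} brought this measure to message passing.
Georgiou, Kowalski and Shvartsman~\cite{GKS} improved the effort bound of~\cite{CGKS} by means of gossip.
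Chlebus and Kowalski~\cite{CK} solved gossip in complete networks with $\cO(p\,\mathrm{polylog}\,p)$ messages in polylogarithmic time; see also~\cite{CKO}.
Fischer and Gelles~\cite{FG} perform $t$ tasks in $\cO(\lceil t/p\rceil\log p)$ rounds of the congested clique when a constant fraction of processors may crash.
Work $\Omega(p\log p/\log\log p)$ is necessary in complete networks for $t=p$~\cite{GRS04}, so the factor $\log^6p$ in result~I cannot be replaced by a constant.
\DA\ has also been studied with message delays~\cite{KS05} and with groups that split and merge~\cite{GRS05}.
We know of no earlier characterization of its work or effort on general topologies.

Other problems have been studied in general networks with crashes.
Examples are the communication needed for aggregation~\cite{CYZG} and the round complexity of locally checkable problems~\cite{GKLP}.
Fault-tolerant spanners~\cite{CLPR} provide fixed overlays for such networks, subject to the $\Omega(fp)$ bound mentioned above.

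Several of our ideas have known precursors.
For networks without crashes, Censor-Hillel, Haeupler, Kelner and Maymounkov~\cite{CHKM} and Haeupler~\cite{Hae} exchange values between all neighbors in polylogarithmic time with one call per node per round.
From them we take the rule of calling only neighbors whose value is missing and then flooding over the resulting links.
Moving to a denser overlay when one's surroundings become small is a technique from complete networks~\cite{CK,CKO}, related to the compactness test of~\cite{CGKS}.
Lemma~\ref{lem:sampling} is the sampling argument of Karger, Klein and Tarjan~\cite{KKT} applied to the greedy spanner~\cite{ADDJS}; compare the filtering technique in~\cite{FKN}.
Scheduling by private permutations comes from Anderson and Woll~\cite{AW} and is used in~\cite{CGKS,KS05}.
The networks of Section~\ref{sec:tradeoff} resemble the geometric graphs of Feige, Langberg and Schechtman~\cite{FLS}, and we bound their independence number in the manner of Kleitman and Winston~\cite{KW}.

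Two obstacles require new arguments.
First, a crashed neighbor looks like a live one that has not yet been heard from, so calls to crashed processors could dominate the cost.
We share these calls within clusters, and show that if there are many clusters then a limited number of further crashes could isolate many processors.
Second, the adversary knows the overlays and chooses which messages of a crashing processor arrive.
This leaves it too many choices for a direct union bound.
We reduce their number by spreading each multicast over logarithmically many rounds.

\paragraph{Document structure.}
Section~\ref{sec:model} gives the model and the lower bound on work.
Section~\ref{sec:graphs} develops procedure \Exch.
Section~\ref{sec:design} presents algorithm \Alg, whose work and effort are bounded in Sections~\ref{sec:work} and~\ref{sec:effort}.
Section~\ref{sec:tradeoff} proves the trade-off, and Section~\ref{sec:conclusion} lists open problems.

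\section{Models and Technical Preliminaries}\label{sec:model}

\paragraph{Communication and synchrony.}
The processors are the nodes of a simple undirected graph $G$ on $V=\{1,\ldots,p\}$, where $p\ge2$.
The code of an algorithm may depend on $G$ and~$t$.
In a round, a processor performs at most one task, sends messages to any set of its neighbors, receives the messages sent to it in that round, and updates its state.
It may then halt.
Message size and local computation are not restricted.

\paragraph{Failures and adversaries.}
An adaptive adversary decides which processors crash and when.
In the round in which a processor crashes, the adversary chooses which of its messages go out.
The processor does nothing afterwards, and no one is notified.
A processor is \emph{operational} if it has not crashed, and \emph{active} if it has neither crashed nor halted.
Halted processors stay operational.
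The \emph{$f$-bounded} adversary causes at most $f$ crashes, and the \emph{unbounded} one at most $p-1$.

\paragraph{Correctness.}
Any processor can perform any of the $t\ge1$ tasks, in any order and any number of times.
An algorithm \emph{solves} \DA\ if, in every execution with at most $p-1$ crashes, every task is performed and every processor halts or crashes.
The algorithms of~\cite{CGKS} meet this requirement too.

\paragraph{Performance metrics.}
The work $\cW$ of an execution is the sum, over processors, of the number of rounds that the processor begins active.
Its communication $\cM$ is the number of messages sent, including those addressed to crashed processors.
We take the worst case over the executions allowed by the adversary.
The formal definition in~\cite{CGKS} keeps charging a halted processor until all others have stopped.
We do not, because in a general network one isolated processor would then make everyone pay for $t$ rounds.
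The remark after Theorem~\ref{thm:work} treats that convention.

\paragraph{The network parameters.}
We use~\eqref{eq:phi} and $c(G,f)$ for all $f\ge0$, including $f\ge p$.
Clearly $1\le c(G,f)\le\alpha(G)$, and $c(G,f)=\alpha(G)$ for $f\ge p-1$.
If $v$ lies in a component $K$ of $H$, then $t/|K|\le\rho_H(v)\le t$.
Each component thus contributes at least $t$ to the sum in~\eqref{eq:phi}, and each node at least~$1$.
Hence
\begin{equation}\label{eq:phi-lower}
\Phi(G,f,t)\ \ge\ \max\{p,\ c(G,f)\,t\}\ .
\end{equation}

\begin{proposition}\label{prop:lower}
Let an algorithm solve \DA\ on $G$.
If the processors in $F$ crash at the start and no others crash, then each $v\notin F$ is active for at least $\rho_{G-F}(v)$ rounds.
In particular, the work against the $f$-bounded adversary is at least $\Phi(G,f,t)$.
\end{proposition}

\begin{proof}
Let $v$ halt in round $\tau$, and let $B=B_{G-F}(v,\tau)$.
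Consider the execution in which all processors outside $B$ crash at the start.
By induction on $i$, each processor within distance $\tau-i$ of $v$ in $G-F$ has the same state after round $i$ in both executions.
So $v$ halts in round $\tau$ again.
Crash all remaining active processors immediately afterwards.
At most $p-1$ processors have crashed and at most $\tau|B|$ tasks have been performed, so $\tau|B|\ge t$.
\end{proof}

The proposition also applies to randomized algorithms that are always correct, by fixing their random bits.

\paragraph{Notation.}
We put $L=\lceil\log_2p\rceil$ and assume that $p$ exceeds a suitable absolute constant.
For bounded $p$ our upper bounds are immediate, since processors can contact all neighbors directly and each can perform all tasks alone.
Constants in the $\cO$-notation are absolute.
We use Tur\'an's theorem in this form: a graph with $n$ nodes and average degree at most $\Delta$ has an independent set of size at least $n/(\Delta+1)$.

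\section{Overlay Graphs and Communication}\label{sec:graphs}

An \emph{arc} is an ordered pair $(v,u)$ of adjacent nodes.
For $X,A\subseteq V$, let $E(X,A)$ be the set of arcs $(v,u)$ with $v\in X$ and $u\in A$.
We fix
\[
C=100,\qquad k=2L,\qquad \lambda=28CL,\qquad q_i=2^{i-L}\quad(0\le i\le L)\ .
\]
Note that $q_0\le1/p$ and $q_L=1$.
The overlays are sets of arcs $S_0,\ldots,S_L$ and $R_0,\ldots,R_L$.
Each of $S_i$ and $R_i$ contains each arc with probability $q_i$, called its \emph{rate}, and all these choices are independent.
We will fix one good outcome.

\subsection{The exchange procedure}

Procedure \Exch\ is invoked simultaneously by all active processors, called the \emph{participants}.
None of them halts during the invocation.
Each participant has a value, called its \emph{rumor}, labeled with its name.
Some participants are \emph{askers}.
We require that
\begin{equation}\label{eq:pre}
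\text{no neighbor of an asker has halted.}
\end{equation}

A \emph{call} from $v$ to a neighbor $u$ takes two rounds.
First $v$ sends a request.
If $u$ receives it, then $u$ regards $v$ as \emph{linked} and answers with its own rumor only.
If the answer arrives, then $v$ stores the rumor and regards $u$ as linked.
Otherwise $v$ creates a \emph{certificate} stating that $u$ has crashed.
If both processors survive the call, then the link is mutual.

Only askers make calls.
By~\eqref{eq:pre}, a certificate for $u$ therefore exists only if $u$ has crashed.
A \emph{record of $u$} is either the rumor of $u$ in the current invocation or a certificate for~$u$.
Certificates are kept forever, also between invocations.

\begin{figure}[t]
\hrule\medskip
Procedure \Exch

\medskip
Execute stages $j=0,1,\ldots,L$.
The \emph{members} of stage $0$ are the askers.
The members of stage $j+1$ are the operational processors that dropped out in stage~$j$.
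Stage $j$ proceeds as follows.
\begin{description}
\item[Opening.]
Every participant discards its links and all rumors except its own.
Each member $v$ calls every $u$ such that $(v,u)\in S_j$ and $v$ has no record of~$u$.
The resulting \emph{scaffold links} last for the stage.
\item[Steps $i=0,1,\ldots,L$.]\mbox{}
\begin{enumerate}
\item[(a)] Each member $v$ that has not dropped out of this stage calls every $u$ such that $(v,u)\in R_i$ and $v$ has no record of~$u$.
The resulting \emph{probe links} last for the step.
\item[(b)] There are $8k$ \emph{hops} of $\lambda$ rounds each.
In a hop, a participant with $d$ linked processors sends to each of them all records it held at the start of the hop.
It does so in increasing order of names, $\lceil d/\lambda\rceil$ messages per round until done.
\item[(c)] (\emph{Census.}) Each member, whether or not it has dropped out, creates a fresh token with its name.
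For $2k$ rounds, every participant sends over all its scaffold links the tokens of this census that it holds.
A member that then holds fewer than $1/q_j$ tokens, counting its own, \emph{drops out}.
\end{enumerate}
\item[Output.]
Each member that has not dropped out of this stage outputs its records.
It remains a participant in later stages.
\end{description}
\hrule
\caption{Procedure \Exch.}\label{fig:exchange}
\end{figure}

The procedure is given in Figure~\ref{fig:exchange}.
It takes a fixed number $\Lambda=\Theta(L^4)$ of rounds.
Probe links let a member hear from most live neighbors without calling them.
Scaffold links let members share the job of discovering crashed neighbors.
A member that reaches too few other members starts again in the next stage, with a denser scaffold.

\begin{lemma}\label{lem:exchange-correct}
For any outcome of the overlays, each asker that survives the invocation outputs a record of each of its neighbors.
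In particular, it outputs the rumor of each neighbor that survives the invocation.
\end{lemma}

\begin{proof}
No one drops out of stage $L$, because $1/q_L=1$.
So a surviving asker is a member of some stage that it does not drop out of.
Since $R_L$ contains all arcs, the asker has a record of each neighbor after part~(a) of step $L$ of that stage.
A record of an operational processor cannot be a certificate.
\end{proof}

\subsection{Properties of the overlays}

Let $P$ and $R$ be sets of arcs.
We say that $R$ \emph{misses} an arc of $P$ if its endpoints are not joined by a path of at most $k$ arcs of $P\cap R$, with orientations ignored.

\begin{definition}
An overlay $R$ of rate $q$ is \textbf{$n$-faithful} to $P$ if $|P\cap R|\le 2q|P|+CnL$ and $R$ misses at most $CnL/q$ arcs of~$P$.
\end{definition}

\begin{lemma}\label{lem:sampling}
Let $P$ be a fixed set of arcs on $n\ge1$ nodes.
A random overlay $R$ of rate $q$ fails to be $n$-faithful to $P$ with probability at most $2^{1-18nL}$.
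\end{lemma}

\begin{proof}
Put $y=CnL$.
We have $\Ex\,e^{|P\cap R|}\le e^{(e-1)q|P|}$.
By Markov's inequality, the first condition fails with probability at most $e^{-y}$.

For the second condition, scan the arcs of $P$ in a fixed order while building an undirected graph $J$, initially empty.
Call the current arc \emph{critical} if its endpoints are at distance more than $k$ in~$J$.
For a critical arc, reveal whether it is in $R$, and if so add it to~$J$.
Every missed arc is critical.

The graph $J$ has no cycle of length at most $2L$.
If it had $2n$ edges, it would have a subgraph of minimum degree at least~$3$.
A ball of radius $L$ in that subgraph would have more than $2^L\ge p$ nodes, which is impossible.
So $J$ has fewer than $2n\le y/2$ edges.

Consequently, if more than $y/q$ arcs are critical, then the first $\lceil y/q\rceil$ of a sequence of independent trials with success probability $q$ give fewer than $y/2$ successes.
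By the Chernoff bound, this has probability at most $e^{-y/8}$.
Finally, $e^{-y}+e^{-y/8}\le2^{1-18nL}$.
\end{proof}

The next two properties do not refer to executions.

\begin{lemma}\label{lem:static}
With probability at least $1-p^{-3}$, the overlays have the following properties.
\begin{enumerate}
\item[\rm(P1)]
For all nonempty $X,A\subseteq V$, each of $S_0,\ldots,S_L$ and $R_0$ is $|X\cup A|$-faithful to $E(X,A)$.
\item[\rm(P2)]
Let $1\le i\le L$ and $D\subseteq V$, and let $Y_1,\ldots,Y_b$ be disjoint nonempty sets of nodes with union~$Y$.
Count the arcs $(v,u)\in R_i\cap E(Y,D)$ such that $R_{i-1}$ has no arc to $u$ from the set $Y_a$ containing~$v$.
There are at most $2b|D|+C|Y\cup D|L$ of them.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $(3p)^n\le2^{3nL}$ pairs $(X,A)$ with $|X\cup A|=n$.
By Lemma~\ref{lem:sampling}, (P1) fails with probability at most $(L+2)\sum_{n\ge1}2^{1-15nL}$.

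For (P2), fix $i$, $D$ and $Y_1,\ldots,Y_b$, and put $n=|Y\cup D|$ and $q=q_{i-1}$.
Let $Z_{a,u}$ be the number of counted arcs from $Y_a$ to~$u$.
These $b|D|$ variables depend on disjoint sets of arcs, so they are independent.
If $G$ has $m$ arcs from $Y_a$ to $u$, then, as $R_i$ has rate $2q$,
\[
\Ex\,(3/2)^{Z_{a,u}}\le 1+(1-q)^m(1+q)^m\le2\ .
\]
The stated bound is therefore exceeded with probability at most $2^{b|D|}(2/3)^{2b|D|+CnL}\le(2/3)^{CnL}$.
For given $i$ and $n$, there are at most $(2p(n+1))^n\le2^{4nL}$ choices of the sets.
Summing over $i$ and $n$ completes the proof.
\end{proof}

The calls made in a step depend on the earlier behavior of the adversary.
To handle this, we consider one stage in isolation.
A \emph{run} is an execution of a single stage $j$, with any pattern of crashes, from an initial situation of the following kind.
There is a set $Q$ of $n$ participants and a set $X\subseteq Q$ of members.
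Every neighbor of a member is in $Q$ or has crashed, and there are no certificates for processors in~$Q$.
The run is \emph{light} if
\[
|S_j\cap E(X,Q)|\le9CnL\ .
\]
An arc $(v,u)$ is \emph{pending} at step $i$ if, at the start of that step, both endpoints are operational, $v$ is a member that has not dropped out, and $v$ has no record of~$u$.
Let $P_i$ be the set of these arcs.
The calls of step $i$ to processors that are operational at its start correspond to the arcs of $P_i\cap R_i$.

\begin{lemma}\label{lem:pending}
With probability at least $1-p^{-3}$, the overlays have the following property.
\begin{enumerate}
\item[\rm(P3)] In every light run with $n$ participants, $|P_i\cap R_i|\le5CnL$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S_0,\ldots,S_L$ arbitrarily.
Let $\cP_i(n)$ be the family of all sets $P_i\cap E(A,A)$, over all light runs with $|Q|=n$ and all $A\subseteq Q$.
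This family is determined by $R_0,\ldots,R_{i-1}$, so it is independent of~$R_i$.
Let $\cF_i$ be the event that, for every $n\ge1$, the overlay $R_i$ is $n$-faithful to every set in $\cP_i(n)$.

\emph{The events $\cF_0,\ldots,\cF_i$ imply the bound for step $i$.}
Consider a light run.
We have $|P_0|\le n^2\le n/q_0$.
For $i\ge1$, let $A$ be the set of participants that survive step $i-1$, and let $P'=P_{i-1}\cap E(A,A)$.
Then $P_i\subseteq P'$.
Each arc of $P'\cap R_{i-1}$ is a probe link between operational processors throughout part~(b) of step $i-1$.
So if $R_{i-1}$ does not miss an arc $(v,u)$ of $P'$, then $v$ receives the rumor of $u$, and $(v,u)\notin P_i$.
By $\cF_{i-1}$, we get $|P_i|\le CnL/q_{i-1}$.
In all cases $|P_i|\le2CnL/q_i$, and $\cF_i$ then gives $|P_i\cap R_i|\le5CnL$.

\emph{The events $\cF_0,\ldots,\cF_{i-1}$ imply $|\cP_i(n)|\le2^{8nL}$.}
We give a short description of a set $P_i\cap E(A,A)$.
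Divide the run before step $i$ into \emph{segments}: the opening, each part~(a), each single hop, and each census.
The description has four items.
\begin{enumerate}
\item The index $j$ and the set $Q$.
There are at most $2^{2nL}$ possibilities.
\item For each $x\in Q$: whether it is a member, whether it is in $A$, and the step in which it first drops out and the segment in which it crashes, if these exist.
There are $\cO(L^3)\le2^L$ possibilities for each~$x$.
\item For each $x$ that crashes during a hop: the name $y_x$ of its first addressee in the round of the crash, or $p+1$ if there is none, and the number $\ell_x$ of its addressees in that round that survive the hop.
There are at most $(p+1)^2\le2^{3L}$ possibilities for each~$x$.
\item For each such $x$: a string of $\ell_x$ bits that tells which of these addressees received the message.
\end{enumerate}
Every link made before step $i$ comes from an arc of $S_j\cap E(X,Q)$ or of some $P_{i'}\cap R_{i'}$ with $i'<i$.
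By the first part of the proof, there are at most $9CnL+5CnL^2\le14CnL^2$ such arcs.
If $x$ has $d_x$ linked processors when it crashes, then $\ell_x\le\lceil d_x/\lambda\rceil$ and $\sum_xd_x\le28CnL^2$.
So the last item has at most $n+nL\le2nL$ bits in total.
After padding it to this length, we have at most $2^{8nL}$ descriptions.

We verify that the description determines the set.
At the end of each segment, we reconstruct two things for all pairs $v,u$ of processors that are still operational: whether they are linked, and whether $v$ holds the rumor of~$u$.
There are no certificates for operational processors.
So this information and the listed drop-outs determine all calls among operational processors.
A call whose endpoints both survive it has a determined outcome, and a call carries no rumor of a third party.
A census affects only the drop-outs.

It remains to consider a hop.
A processor that survives the hop delivers its records to all linked processors that survive it.
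For a processor $x$ that crashes in the hop, list the surviving processors linked to $x$ in increasing order.
Those with names below $y_x$ receive its records, the next $\ell_x$ do so according to the given bits, and the others do not.
This completes the reconstruction, which yields $P_i$ at the start of step~$i$.

\emph{Conclusion.}
Condition on any $R_0,\ldots,R_{i-1}$ satisfying $\cF_0,\ldots,\cF_{i-1}$.
By Lemma~\ref{lem:sampling}, the event $\cF_i$ fails with probability at most $\sum_{n\ge1}2^{8nL}\,2^{1-18nL}\le4p^{-10}$.
Sum this over the $L+1$ values of~$i$.
\end{proof}

From now on, the overlays are fixed and satisfy (P1), (P2) and~(P3).

\subsection{The number of messages}

Consider an invocation of \Exch\ in an execution with at most $f$ crashes.
Let $X_j$ be the set of members of stage $j$, and let $Q_j$ be the set of participants that are operational at its start.
We first show that processors that drop out are incident to few live edges.

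\begin{lemma}\label{lem:sparse}
If $0\le j<L$, $X\subseteq X_{j+1}$ and $X\subseteq A\subseteq Q_{j+1}$, then $|E(X,A)|\le(2CL/q_j)\,|A|$.
Moreover, every stage is a light run.
\end{lemma}

\begin{proof}
Let $P=E(X,A)$.
By (P1), the overlay $S_j$ misses at most $CL|A|/q_j$ arcs of~$P$.
The processors of $X$ were members of stage $j$, and those of $A$ survived it.
So every arc of $P\cap S_j$ was a scaffold link between operational processors in each census of stage~$j$.

Fix $u\in A$, and consider all $v$ such that $(v,u)$ is in $P$ and is not missed.
Any two of these processors are joined through $u$ by at most $2k$ such links.
Hence each of them held the tokens of all of them in every census of stage~$j$.
Since they dropped out, there are fewer than $1/q_j$ of them.
Therefore $|P|\le(CL+1)|A|/q_j$, which gives the first claim.

With $n=|Q_{j+1}|$, property (P1) now gives
\[
|S_{j+1}\cap E(X_{j+1},Q_{j+1})|\le2q_{j+1}\cdot\frac{2CLn}{q_j}+CnL=9CnL\ .
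\]
For stage $0$ and $n=|Q_0|$, the bound from (P1) is at most $2q_0n^2+CnL\le9CnL$.
\end{proof}

Fix an integer $s$ with $1\le s\le p$, and put
\[
\kappa=\frac{p}{s}\cdot c(G,f+s)\ \ge1\ .
\]
The numbers $f$ and $s$ occur only in the analysis.
The next lemma relates the behavior of the procedure to the damage that $s$ further crashes could do.

\begin{lemma}\label{lem:few-members}
For every stage $j$, we have $q_j|X_j|\le32CL\kappa$.
\end{lemma}

\begin{proof}
For stage $0$, we have $q_0|X_0|\le1$.
Let $X=X_{j+1}$ be nonempty, and put $\Delta=2CL/q_j$.
By~\eqref{eq:pre}, all operational neighbors of $X$ at the start of stage $j+1$ are in $Q_{j+1}$.
By Lemma~\ref{lem:sparse}, $|E(X,Q_{j+1})|\le\Delta p$.
So the set $X'$ of nodes of $X$ with at most $2\Delta p/|X|$ operational neighbors has size at least $|X|/2$.

By Lemma~\ref{lem:sparse} again, $|E(X',X')|\le\Delta|X'|$.
Tur\'an's theorem gives an independent set in $X'$ of size at least $|X'|/(\Delta+1)\ge|X|/(4\Delta)$.
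Take $y=\lfloor s|X|/(4\Delta p)\rfloor$ of its nodes.
Together they have at most $s/2$ operational neighbors.
Removing these neighbors and all crashed processors from $G$ leaves the $y$ nodes isolated.
Hence $y\le c(G,f+s)$, and
\[
\frac{s|X|}{4\Delta p}<y+1\le2c(G,f+s)\ .
\]
This gives $|X|\le8\Delta\kappa$, so $q_{j+1}|X|\le32CL\kappa$.
\end{proof}

A call is \emph{futile} if its addressee crashed before the call began.
Let $D$ be the set of processors $u$ that crash before the invocation ends and have an adjacent asker with no certificate for $u$ when the invocation starts.
Every futile call is addressed to~$D$.

\begin{lemma}\label{lem:futile}
An invocation with $N$ participants makes $\cO((N+\kappa|D|)L^3)$ futile calls.
\end{lemma}

\begin{proof}
We show that the opening and each step of stage $j$ make at most
\begin{equation}\label{eq:futile}
2q_j|X_j|\,|D|+C(N+|D|)L
\end{equation}
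futile calls.
The lemma then follows from Lemma~\ref{lem:few-members}.
For the opening and for step~$0$, apply (P1) to $E(X_j,D)$, with the overlays $S_j$ and $R_0$ respectively, and use $q_0\le q_j$.

Consider a step $i\ge1$.
Let $Y$ be the set of members that have neither crashed nor dropped out by its start.
Each $v\in Y$ held the tokens of at least $1/q_j$ members in the census of step $i-1$.
Choose a maximal set of \emph{centers} in $Y$ whose sets of tokens are pairwise disjoint.
There are $b\le q_j|X_j|$ centers.
Assign each $v\in Y$ to a center with which it shares a token.
This partitions $Y$ into clusters $Y_1,\ldots,Y_b$.

A token travels over at most $2k$ scaffold links, and each processor that forwards it has survived part~(b) of step $i-1$.
So each $v\in Y$ is joined to its center by at most $4k$ scaffold links that worked throughout that part.
Two processors of one cluster are joined by at most $8k$ such links.
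Hence each of them has received all records that the other held after part~(a) of step $i-1$.

If $R_{i-1}$ contains an arc $(v',u)$ with $v'\in Y_a$, then $v'$ had a record of $u$ after that part~(a).
In this case no processor of $Y_a$ calls $u$ in step~$i$.
The futile calls of step $i$ are therefore among the arcs counted in (P2), which gives~\eqref{eq:futile}.
\end{proof}

The following theorem summarizes the properties of \Exch.

\begin{theorem}\label{thm:exchange}
For every network $G$, there are overlays for which the following holds.
Let \Exch\ be invoked repeatedly from round $1$, without gaps, so that \eqref{eq:pre} holds and each asker was an asker in all previous invocations.
Then each invocation takes $\cO(\log^4p)$ rounds and gives each surviving asker the rumors of all its surviving neighbors.
If at most $f$ processors crash and invocation $h$ has $N_h$ participants, then for every integer $1\le s\le p$ the total number of messages is
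\[
\cO\Bigl(\log^4p\,\sum_hN_h+\frac{f}{s}\;p\;c(G,f+s)\log^3p\Bigr)\ .
\]
\end{theorem}

\begin{proof}
Correctness is Lemma~\ref{lem:exchange-correct}.
By Lemma~\ref{lem:sparse} and (P3), each opening and each step of invocation $h$ makes $\cO(N_hL)$ calls that are not futile.
Only these calls create links, so there are $\cO(N_hL)$ links at any time.
A link carries $\cO(k)$ messages in a step, and there are $(L+1)^2$ steps in an invocation.
This accounts for $\cO(N_hL^4)$ messages.

Let $D_h$ be the set $D$ of invocation~$h$.
For $h>1$, an asker of invocation $h$ has output a record of each neighbor in invocation $h-1$.
For a neighbor that crashed before invocation $h-1$, this record is a certificate, and it is kept.
So each processor of $D_h$ crashes during invocation $h-1$ or~$h$, and $\sum_h|D_h|\le2f$.
By Lemma~\ref{lem:futile}, the futile calls contribute $\cO(L^3\sum_hN_h+\kappa fL^3)$ messages.
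\end{proof}

The theorem applies directly to \emph{gossip}, in which every processor that never crashes has to learn the initial value of every other such processor.

\begin{corollary}\label{cor:gossip}
Let $f\ge1$ and let $G$ be $(2f+1)$-connected.
Let $d$ be a known bound on the diameter of $G-F$ over all $|F|\le f$.
Then a deterministic nonconstructive algorithm solves gossip on $G$ against $f$ crashes in $\cO(d\log^4p)$ rounds with $\cO(d\,p\log^4p)$ messages.
\end{corollary}

\begin{proof}
Invoke \Exch\ $d$ times.
Every participant is an asker, and its rumor consists of all values it knows.
Apply Theorem~\ref{thm:exchange} with $s=f$ and $c(G,2f)=1$.
\end{proof}

\section{Algorithm Design}\label{sec:design}

Algorithm \Alg\ is given in Figure~\ref{fig:algorithm}.
It proceeds in \emph{phases} of $\Lambda$ rounds.
Each processor $v$ has a private permutation $\pi_v$ of the tasks and a list of the tasks that it considers outstanding.
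We write $T_v^h$ for this list at the start of phase $h$, provided that $v$ is operational then.
The list of a halted processor is empty.

\begin{figure}[t]
\hrule\medskip
Algorithm \Alg

\medskip
Let $T_v^1$ contain all tasks.
In phase $h=1,2,\ldots$, do the following two things in parallel.
\begin{enumerate}
\item Execute \Exch\ with rumor $T_v^h$, as an asker if and only if $T_v^h\ne\emptyset$.
\item Perform the first $\min\{\Lambda,|T_v^h|\}$ tasks of $T_v^h$ in the order $\pi_v$.
\end{enumerate}
At the end of the phase, halt if $T_v^h=\emptyset$.
Otherwise, obtain $T_v^{h+1}$ by removing the tasks just performed from $T_v^h$ and intersecting the result with all rumors output by \Exch.
\medskip\hrule
\caption{Algorithm \Alg; the code for processor $v$.}\label{fig:algorithm}
\end{figure}

\begin{lemma}\label{lem:alg-correct}
For any overlays and permutations, algorithm \Alg\ solves \DA, and its invocations of \Exch\ satisfy the assumptions of Theorem~\ref{thm:exchange}.
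If $u$ and $v$ are joined by a path of length at most $r$ whose nodes are operational at the start of phase $h+r$, then
\begin{equation}\label{eq:flood}
T_v^{h+r}\subseteq T_u^h\ .
\end{equation}
\end{lemma}

\begin{proof}
Lists only shrink, so an asker was an asker in all previous phases.
We verify~\eqref{eq:pre} by induction on phases.
If $u$ halts at the end of phase $h$, then its rumor in this phase is the empty list.
By Lemma~\ref{lem:exchange-correct}, each surviving adjacent asker outputs this rumor.
So no neighbor of $u$ asks after phase~$h$.

For~\eqref{eq:flood}, it suffices to treat adjacent $u,v$ and $r=1$.
If $T_v^h=\emptyset$, there is nothing to prove.
Otherwise $v$ is an asker, and it outputs $T_u^h$.

By induction, a task is absent from a list only if it has been performed.
Each processor that does not crash empties its list within $\lceil t/\Lambda\rceil$ phases and halts one phase later.
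Hence the algorithm solves \DA.
\end{proof}

\paragraph{The permutations.}
For sets of tasks $\emptyset\ne U'\subseteq U$, let $z_w(U,U')$ be the number of tasks of $U$ that precede all tasks of $U'$ in~$\pi_w$.
Let $g(x)=x\ln(16t/x)$.
This function is increasing on $(0,t]$.

\begin{lemma}\label{lem:permutations}
Independent uniformly random permutations have the following property with probability at least $1-2p^{-3}$.
For all $B\subseteq V$ and all $\emptyset\ne U'\subseteq U$ with $|U'|\ge|U|/2$,
\[
\sum_{w\in B}z_w(U,U')\le4g(|U|)+16L|B|\ .
\]
\end{lemma}

\begin{proof}
Fix $U$, $U'$ and $B$, with $|U|=u$ and $|B|=b\ge1$.
We have $\Pr(z_w\ge d)\le2^{-d}$ for all integers $d\ge0$, so $\Ex\,(4/3)^{z_w}\le3/2$.
Since $\ln(4/3)>1/4$, the inequality fails with probability at most $(3/2)^b(16t/u)^{-u}p^{-4b}$.
There are at most $(2et/u)^up^b$ triples with these sizes.
The total probability of failure is at most $\sum_{u\ge1}(e/8)^u\sum_{b\ge1}(3/(2p^3))^b\le2p^{-3}$.
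\end{proof}

We fix permutations with this property.
By Lemmas~\ref{lem:static}, \ref{lem:pending} and~\ref{lem:permutations}, random overlays and permutations have all the required properties with probability at least $1-4p^{-3}\ge1-1/p$.
A processor uses only its own permutation and its own outgoing arcs in the overlays.
This justifies the randomized version described in the introduction.

\paragraph{Measuring progress.}
Let $t_a=t/2^a$ for $0\le a\le\lfloor\log_2t\rfloor$.
Processor $v$ is \emph{at level $a$} in phase $h$ if $t_a/2<|T_v^h|\le t_a$.
A processor with a nonempty list is at exactly one level, and its phases at a given level are consecutive.
We will use the two estimates
\begin{equation}\label{eq:sums}
\sum_ag(t_a)=\cO(t)
\qquad\text{and}\qquad
\log_2t\le\log_2x+\frac{t}{x}\quad\text{for all }x>0\ .
\end{equation}
The next lemma limits the work that can follow from what $v$ knows, and be reported back to $v$, while $v$ stays at one level.

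\begin{lemma}\label{lem:progress}
Let $v$ be at level $a$ in phases $h_0\le h_1$, and let $B\subseteq V$.
For $w\in B$, let $m_w$ be the number of phases $h$ such that $T_w^h\subseteq T_v^{h_0}$ and $T_v^{h_1}\subseteq T_w^{h+1}$.
Then
\[
\Lambda\sum_{w\in B}m_w\le4g(t_a)+16L|B|\ .
\]
\end{lemma}

\begin{proof}
Put $U=T_v^{h_0}$ and $U'=T_v^{h_1}$, so that $|U'|>|U|/2$.
In a phase counted by $m_w$, the list of $w$ is contained in $U$, and it contains $U'$ both before and after the phase.
So $w$ performs $\Lambda$ tasks of $U$ in this phase, each of which precedes all of $U'$ in~$\pi_w$.
A processor never repeats a task.
Hence $\Lambda m_w\le z_w(U,U')$, and Lemma~\ref{lem:permutations} applies.
\end{proof}

\section{The Bounds on Work}\label{sec:work}

Let $G_\tau$ be the subgraph of $G$ induced by the processors that are operational at the start of round~$\tau$.

\begin{lemma}\label{lem:time}
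If $v$ is active at the start of round $\tau$, then for every integer $r\ge1$,
\[
\tau=\cO\Bigl(\frac{t}{|B_{G_\tau}(v,r)|}+r\log^5p\Bigr)\ .
\]
\end{lemma}

\begin{proof}
We may assume $r\le p$.
Put $B=B_{G_\tau}(v,r)$.
Among the phases that begin by round $\tau$, let $h_0,\ldots,h_1$ be those in which $v$ is at level~$a$.
By~\eqref{eq:flood}, for every $w\in B$, each phase $h$ with $h_0+r\le h\le h_1-r-1$ is counted by $m_w$ in Lemma~\ref{lem:progress}.
So $m_w\ge h_1-h_0-2r$, and
\[
\Lambda(h_1-h_0+1)\le\frac{4g(t_a)}{|B|}+16L+(2r+1)\Lambda\ .
\]
Processor $v$ spends at most one phase with an empty list.
Summing over the levels gives
\[
\tau=\cO\bigl(t/|B|+r\Lambda(1+\log_2t)\bigr)\ .
\]
By~\eqref{eq:sums} with $x=r\Lambda|B|=p^{\cO(1)}$, we have $r\Lambda\log_2t=\cO(r\Lambda L+t/|B|)$.
\end{proof}

For the unbounded adversary we want no logarithmic factor on the term containing~$t$.
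This needs a separate argument.

\begin{lemma}\label{lem:alpha}
In every execution, the work of \Alg\ is $\cO(\alpha(G)\,t+p\log^5p)$.
\end{lemma}

\begin{proof}
Fix a level~$a$.
For a processor $w$ that is ever at this level, let $b_w$ and $e_w$ be its first and last phases there, and let $\ell_w=e_w-b_w+1$.
The processors with $\ell_w=1$ contribute at most $p\Lambda$ work at this level.
Let $V'$ be the set of processors with $\ell_w\ge2$.

Adjacent $v,w\in V'$ satisfy $|b_v-b_w|\le1$.
Indeed, suppose that $b_w\ge b_v+2$.
Both processors are operational at the start of phase $b_v+1$, so $T_w^{b_w}\subseteq T_w^{b_v+1}\subseteq T_v^{b_v}$ by~\eqref{eq:flood}.
Then $w$ is at level $a$ in phase $b_v+1$, a contradiction.

Partition $V'$ greedily.
Pick a remaining processor $v$ with the largest $\ell_v$, let $B$ consist of $v$ and its remaining neighbors, remove $B$, and repeat.
The picked processors form an independent set, so there are at most $\alpha(G)$ parts.

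Consider one part $B$, with picked processor $v$, and let $w\in B$.
Since $b_w\le b_v+1$ and $\ell_w\le\ell_v$, we have $e_w\le e_v+1$.
Let $b_v+1\le h\le e_w-3$.
Then $h+2\le\min\{e_v,e_w\}$, so both processors are operational at the start of phase $h+2$.
By~\eqref{eq:flood},
\[
T_w^h\subseteq T_v^{b_v}\qquad\text{and}\qquad T_v^{e_v}\subseteq T_v^{h+2}\subseteq T_w^{h+1}\ .
\]
There are at least $e_w-3-b_v\ge\ell_w-5$ such phases~$h$.
Lemma~\ref{lem:progress} gives
\[
\Lambda\sum_{w\in B}\ell_w\le4g(t_a)+(16L+5\Lambda)|B|\ .
\]

Thus the work at level $a$ is at most $4\alpha(G)g(t_a)+\cO(p\Lambda)$.
Phases with empty lists add at most $p\Lambda$.
The total is $\cO(\alpha(G)\,t+p\Lambda(1+\log_2t))$, and \eqref{eq:sums} with $x=p\Lambda$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:work}
For every network $G$ and every $t$, algorithm \Alg\ can be instantiated as a deterministic solution for \DA\ with the following properties.
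\begin{enumerate}
\item[\rm(a)] If $F$ is the set of processors that crash in an execution, then each $v\notin F$ halts within $\cO(\rho_{G-F}(v)\log^5p)$ rounds.
\item[\rm(b)] For every $f<p$, its work against the $f$-bounded adversary is $\cO(\Phi(G,f,t)\log^6p)$.
\end{enumerate}
Every solution for \DA\ on $G$ has work at least $\Phi(G,f,t)$ against that adversary.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:time} with $r=\rho_{G_\tau}(v)$.
It gives a number $K=\cO(\log^5p)$ such that $\tau\le K\rho_{G_\tau}(v)$ whenever $v$ is active at the start of round~$\tau$.
Removing nodes cannot decrease $\rho$, so (a) follows.

Let $\Phi=\Phi(G,f,t)$.
In an execution with at most $f$ crashes, the numbers $\rho_{G_\tau}(v)$ sum to at most~$\Phi$.
Hence at most $K\Phi/\tau$ processors are active at the start of round $\tau$.
The work is at most
\[
\sum_{1\le\tau\le K\Phi}\min\{p,\ K\Phi/\tau\}=\cO(K\Phi\log p)\ .
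\]
The lower bound is Proposition~\ref{prop:lower}.
\end{proof}

\paragraph{Remark.}
Suppose that halted processors are charged until all processors have stopped, as in~\cite{CGKS}.
Theorem~\ref{thm:work} then holds with $\Phi$ replaced by $\Psi=\max_{|F|\le f}\,(p-|F|)\max_{v\notin F}\rho_{G-F}(v)$.
The lower bound again follows from Proposition~\ref{prop:lower}.
For the upper bound, if some processor is active at the start of round $\tau$, then $G_\tau$ has at most $K\Psi/\tau$ nodes, and the same summation applies.
The rest of the paper uses the convention of Section~\ref{sec:model}.

\section{The Bounds on Effort}\label{sec:effort}

The cost of futile calls is governed by $c(G,f+s)$.
By~\eqref{eq:phi-lower}, the same quantity bounds work from below.
Comparing the two yields our bounds on effort.

\begin{theorem}\label{thm:effort}
For every network $G$, the instantiation of \Alg\ from Theorem~\ref{thm:work} has the following properties.
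\begin{enumerate}
\item[\rm(a)] If $t\ge p$, then for all $f<p$ and $0<\varepsilon\le1$, its effort against the $f$-bounded adversary is
\[
\cO\bigl(\Phi(G,f,t)\log^6p+\varepsilon^{-1}\,\Phi(G,\lceil(1+\varepsilon)f\rceil,t)\log^3p\bigr)\ .
\]
In particular, it is $\cO(\Phi(G,2f,t)\log^6p)$.
\item[\rm(b)] For every $t$, its effort against the unbounded adversary is
\[
\cO\bigl(\alpha(G)\,(t+p\log^3p)+p\log^5p\bigr)\ .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A participant of a phase contributes $\Lambda$ to the work unless it crashes in that phase.
So $\Lambda\sum_hN_h\le\cW+p\Lambda$.
By Theorem~\ref{thm:exchange}, for every integer $1\le s\le p$,
\begin{equation}\label{eq:messages}
\cM=\cO\Bigl(\cW+p\log^4p+\frac fs\;p\;c(G,f+s)\log^3p\Bigr)\ .
\end{equation}
For (a), the last term vanishes if $f=0$.
Otherwise take $s=\lceil\varepsilon f\rceil$.
By $t\ge p$ and~\eqref{eq:phi-lower}, we have $p\,c(G,f+s)\le\Phi(G,f+s,t)$ and $p\le\Phi(G,f,t)$.
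Theorem~\ref{thm:work} bounds $\cW$.

For (b), take $s=p$ in~\eqref{eq:messages}, so that $c(G,f+s)=\alpha(G)$.
Lemma~\ref{lem:alpha} bounds $\cW$.
\end{proof}

\begin{corollary}\label{cor:alpha}
For every network $G$ and every $t\ge p\log^5p$, both the optimal work and the optimal effort of \DA\ against the unbounded adversary are $\Theta(\alpha(G)\,t)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:effort}(b).
The lower bound follows from Proposition~\ref{prop:lower} and~\eqref{eq:phi-lower}, because $c(G,p-1)=\alpha(G)$.
\end{proof}

\section{A Trade-off Between Work and Communication}\label{sec:tradeoff}

We construct networks with two properties.
They have no large independent set, so work can be kept small.
They also admit a random set of survivors that is large, but rarely contains both endpoints of any given edge.
A survivor then has to send many messages to find a live neighbor.

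Fix $0<\varepsilon\le1/2$, and let $p$ be sufficiently large in terms of~$\varepsilon$.
Put
\[
\eta=\varepsilon/50,\qquad m=\lceil30\eta^{-1}\ln p\rceil,\qquad\psi=p^{-49\eta}\ .
\]
Let $\mu$ be the uniform measure on $\{-1,1\}^m$.
Two points $x,y$ of this cube are \emph{opposed} if $\langle x,y\rangle\le-4\ln p$.
We use the two-function hypercontractive inequality and its reverse, specialized to indicator functions.

\begin{fact}[{\cite{MORSS}; \cite[Chapter 10]{OD}}]\label{fact:hyper}
Let $0\le\theta<1$, and choose a pair $(x,y)$ of points of $\{-1,1\}^m$ with probability $4^{-m}\prod_i(1+\theta x_iy_i)$.
Then for all $A,B\subseteq\{-1,1\}^m$,
\[
(\mu(A)\mu(B))^{1/(1-\theta)}\le\Pr(x\in A,\ y\in B)\le(\mu(A)\mu(B))^{1/(1+\theta)}\ .
\]
\end{fact}

\begin{lemma}\label{lem:opposed}
If $\mu(A)\ge p^{-2}$ and $\mu(B)\ge p^{-2}$, then at least a fraction $\psi$ of the pairs in $A\times B$ are opposed.
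\end{lemma}

\begin{proof}
Let $(x,y)$ be uniform in $A\times B$, and put $K_\theta=\prod_i(1-\theta x_iy_i)$.
Apply Fact~\ref{fact:hyper} to $A$ and $-B$, and divide by $\mu(A)\mu(B)$.
This gives
\[
p^{-4\theta/(1-\theta)}\le\Ex K_\theta\le p^{4\theta}\ .
\]
In particular, $\Ex K_\eta\ge p^{-5\eta}$.
For $\theta=2\eta/(1+\eta^2)$ we have $K_\eta^2=(1+\eta^2)^mK_\theta$, so $\Ex K_\eta^2\le e^{\eta^2m}p^{8\eta}\le2p^{38\eta}$.
By the Paley--Zygmund inequality,
\[
\Pr\bigl(K_\eta\ge p^{-5\eta}/2\bigr)\ge\frac{(\Ex K_\eta)^2}{4\,\Ex K_\eta^2}\ge\frac{p^{-48\eta}}8\ge\psi\ .
\]
Since $\ln(1+z)\le z-z^2/3$ for $|z|\le1/2$, we also have
\[
\ln K_\eta\le-\eta\langle x,y\rangle-\eta^2m/3\le-\eta\langle x,y\rangle-10\eta\ln p\ .
\]
So $K_\eta\ge p^{-5\eta}/2$ implies $\langle x,y\rangle\le-5\ln p+\eta^{-1}\ln2\le-4\ln p$.
\end{proof}

Assign a point $x^v\in\{-1,1\}^m$ to each $v\in V$.
Let $G$ join two processors when their points are opposed.

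\begin{lemma}\label{lem:small-alpha}
The points can be chosen so that $\alpha(G)\le p^\varepsilon$.
\end{lemma}

\begin{proof}
Choose the points independently and uniformly.
Fix $n=\lfloor p^\varepsilon\rfloor$ processors and reveal their points one at a time.
Before each revelation, let $B$ be the set of points of the cube that are opposed to none of those revealed so far.
Define an \emph{exceptional set} as follows.
If $\mu(B)<p^{-2}$, it is $B$.
Otherwise it consists of the points opposed to less than a fraction $\psi$ of~$B$.
In both cases it has measure less than $p^{-2}$, by Lemma~\ref{lem:opposed}.

If the $n$ processors form an independent set, then each new point lies in the current~$B$.
A point of $B$ can be unexceptional only if $\mu(B)\ge p^{-2}$, and it then multiplies $\mu(B)$ by at most $1-\psi$.
This happens at most $1+2\psi^{-1}\ln p\le n/4$ times.
So at least $3n/4$ points are exceptional when revealed, which has probability at most $2^np^{-3n/2}$.
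There are at most $p^n$ sets of $n$ processors, and $2^np^{-n/2}<1$.
\end{proof}

Fix such points.
Put $\beta=\varepsilon\eta/40$ and $\sigma=(1+\beta)^{-m}$.

\begin{lemma}\label{lem:survivors}
There is a random set $Z\subseteq V$ such that $\Pr(v\in Z)=\sigma$ for every $v$, and $\Pr(u,v\in Z)\le\sigma^2p^{-4\beta^2}$ for all adjacent $u$ and~$v$.
\end{lemma}

\begin{proof}
Choose $z\in\{-1,1\}^m$ uniformly.
Given $z$, put each $v$ in $Z$ independently, with probability $\sigma\prod_i(1+\beta z_ix_i^v)\le1$.
Averaging over $z$ gives $\Pr(v\in Z)=\sigma$.
For $u\ne v$, it gives
\[
\Pr(u,v\in Z)=\sigma^2\prod_i(1+\beta^2x_i^ux_i^v)\le\sigma^2e^{\beta^2\langle x^u,x^v\rangle}\ .
\]
For adjacent processors, $\langle x^u,x^v\rangle\le-4\ln p$.
\end{proof}

\begin{theorem}\label{thm:tradeoff}
For every $0<\varepsilon\le1/2$ there is $\delta>0$ such that, for all sufficiently large $p$, some network on $p$ processors has the following properties for all $p^\varepsilon\le t\le p^{1-\varepsilon}$.
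Against the unbounded adversary, \DA\ can be solved with work $\cO(p\log^5p)$, but every solution has effort at least $p^{1+\delta}$.
\end{theorem}

\begin{proof}
Take the network $G$ constructed above.
Since $\alpha(G)\,t\le p$, the bound on work follows from Lemma~\ref{lem:alpha}.

Let $b=\lfloor p^{4\beta^2}/(2\sigma)\rfloor$.
For large $p$ we have $b\ge p^{4\beta^2}/(4\sigma)$.
We also have $1/\sigma\le e^{\beta m}\le p^{31\varepsilon/40}$ and $4\beta^2\le9\varepsilon/40$, so $b\le p^\varepsilon\le t$.

Consider any solution.
The \emph{solo execution} of $v$ is the one in which all other processors crash at the start.
It lasts at least $t$ rounds.
Order the messages of $v$ in it by round, and within a round by addressee.
Let $N_v$ be the set of addressees of the first $b$ messages, or of all messages if there are fewer.
Call $v$ \emph{unlucky} if $v\in Z$ and $N_v\cap Z=\emptyset$.
By Lemma~\ref{lem:survivors}, this has probability at least
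\[
\sigma-b\,\sigma^2p^{-4\beta^2}\ge\sigma/2\ .
\]

The adversary draws $Z$ and crashes all processors outside $Z$ at the start.
It crashes a processor of $Z$ just before the first message that this processor addresses to $Z$, and lets the earlier messages of that round go out.
No operational processor ever receives a message, so each follows its solo execution until it halts or crashes.
If this strategy would crash all $p$ processors, the adversary spares one of those that would crash last.
This does not decrease the work or the number of messages.

An unlucky processor either sends at least $b$ messages, or is never crashed and works for at least $t\ge b$ rounds.
The expected effort is therefore at least
\[
\frac{\sigma p}{2}\cdot b\ \ge\ \frac{p^{1+4\beta^2}}{8}\ .
\]
Some choice of $Z$ attains this bound, and we may take $\delta=\beta^2$.
\end{proof}

The adversary in this proof needs to see only the messages about to be sent.
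So the same lower bound holds for the expected effort of randomized algorithms that are always correct, against an adversary with that ability.

\section{Conclusion and Discussion}\label{sec:conclusion}

The work of \DA\ on any network is determined, up to a factor $\cO(\log^6p)$, by the growth of balls in its induced subgraphs.
Up to this factor, the adversary gains nothing by timing its crashes adaptively, and an always correct algorithm gains nothing by randomization.
Against the unbounded adversary, optimal effort is within a polylogarithmic factor of optimal work on every network when $t\ge p$.
For $p^\varepsilon\le t\le p^{1-\varepsilon}$, it can be polynomially larger.

Several questions remain.
For an $f$-bounded adversary, Theorem~\ref{thm:effort} compares effort with the optimal work against slightly more crashes.
We do not know whether effort $\cO(\Phi(G,f,t)\,\mathrm{polylog}\,p)$ is attainable for all $G$, $f$ and $t\ge p$.
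We also do not know how to construct suitable overlays for a given network in deterministic polynomial time.
For $t<p$, we have not determined the largest possible ratio of effort to work, nor the network parameter that governs effort.
Finally, our messages are long, and restricting their size calls for an analysis that accounts for the capacity of cuts.

\end{document}
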